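# Which Random Samples Reproduce the Least Square Regression Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The least square regression (LSR) model is a standard source of affinity matrices for subspace clustering. Yamaguchi et al. showed that, for normalized data, LSR with hyper-parameter $\lambda$ arises from sampling each point once with probability $1/(1+\lambda)$. We ask which sampling rates give the same model when the sampling may be repeated. We answer this exactly, for every data matrix $X$ with nonzero columns, when the coins are independent, the rates are fixed in advance, and each round's coefficients are chosen before its coins are seen.

Every such scheme yields a weighted LSR, and equal rates yield a damped form of Tyler's iteration. The rates that suffice for LSR itself are described by the principal minors of $(I+X^{\mathrm T}X/\lambda)^{-1}$. The least cost, measured as the expected number of Poisson draws with replacement, is exactly $\log\det(I+X^{\mathrm T}X/\lambda)$. At that cost, an independent sample has an expected projection at least as large as that of the corresponding determinantal point process. As a consequence, i.i.d. quadrature nodes from a suitable density attain the optimal mean squared error $s^{-\beta}$ for kernels with eigenvalues of order $k^{-\beta}$, $\beta>1$, in the worst case over a fixed weight function. The general bounds for i.i.d. nodes that we know lose a logarithmic factor.

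## 1 Introduction

Subspace clustering groups points according to the linear subspaces that contain them. A widely used approach writes each point as a combination of the others and passes the coefficients to spectral clustering [9, 16]. LSR [16] selects the coefficients with a squared $\ell_2$ penalty. This paper concerns the relation between that penalty and random sampling.

**Prior Work:** Motivated by RANSAC [11], Yamaguchi, Irie, Kawanishi and Kashino [25] sampled the data points independently and minimized the expected reconstruction error. They obtained LSR. The same calculation underlies dropout regularization [24] and stochastic sparse subspace clustering [5]. In these works one coefficient vector is fixed before any sample is seen. Equivalences between ridge regression and fitting after subsampling are known asymptotically, under random matrix assumptions [19].

A separate literature asks how well a random subset spans the data. Let $d_\lambda$ be the effective dimension, defined below.

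- A determinantal point process (DPP) of expected size $d_\lambda$ has expected projection exactly $XX^{\mathrm T}(XX^{\mathrm T}+\lambda I)^{-1}$ [7]. Its points are dependent, as are those of volume sampling [3] and randomly pivoted Cholesky [4, 10].
- Independent sampling by ridge leverage scores uses $O(d_\lambda\log(d_\lambda/\delta))$ points and controls all directions with probability $1-\delta$ [1, 2, 18]. Online sampling also oversamples by a logarithmic factor [6].
- For integration in Sobolev spaces, geometric arguments show that i.i.d. points need no such factor [14].

**LSR:** Let $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ have nonzero columns, and let $\lambda>0$. For a target $b\in\mathbb R^D$, LSR solves

$$\min_z\ \|b-Xz\|^2+\lambda\|z\|^2. \tag{1}$$

The solution is $z_\lambda(b)=X^{\mathrm T}R_\lambda b/\lambda$ and the optimal value is $b^{\mathrm T}R_\lambda b$, where $R_\lambda=(I+XX^{\mathrm T}/\lambda)^{-1}$. We also write

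$$\Omega=(I+X^{\mathrm T}X/\lambda)^{-1},\qquad H_\lambda=I-\Omega,\qquad d_\lambda=\operatorname{tr}H_\lambda,\qquad F_\lambda=-\log\det\Omega .$$

Up to normalization, $F_\lambda$ is the coding rate of Ma et al. [17]. The columns of $H_\lambda$ are the vectors $z_\lambda(x_j)$. The zero-diagonal solution used in [25] is obtained by deleting the diagonal of $H_\lambda$ and dividing column $j$ by $\Omega_{jj}$. Equivalently, one solves (1) for $b=x_j$ with $x_j$ removed from $X$.

For normalized data, the derivation in [25] samples $N/(1+\lambda)$ points on average, however low the rank of $X$ is. It also samples only once, whereas RANSAC samples repeatedly. We therefore ask: *if the sampling is repeated, which rates reproduce LSR, and how small can the sample be?*

**Contributions:** We study independent coins with rates fixed in advance, and coefficients that may depend on earlier rounds only.

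- We solve the repeated sampling problem in closed form (Theorem 1). The solution is a weighted LSR.
- With equal rates and normalized data, the coefficients of arbitrary outliers, weighted by their distance from the inlier subspace, decay exponentially in the number of rounds. This needs fewer outliers than the least eigenvalue of the inlier scatter on that subspace (Theorem 2).
- Our main result is that inclusion probabilities $p_i$ suffice to reproduce LSR if and only if $\prod_{i\in A}(1-p_i)\le\det\Omega_A$ for every principal submatrix $\Omega_A$. The least cost is exactly $F_\lambda$ (Theorem 3).
- We deduce that an independent sample of expected size at most $F_\lambda$ is at least as good as the DPP in expected projection (Theorem 4). For polynomially decaying spectra, this removes the logarithmic loss from the mean squared error of i.i.d. kernel quadrature (Theorem 5). These bounds hold in expectation, and do not control all directions at once with high probability.

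## 2 Deriving Weighted LSR via Repeated Sampling

**Why repeat the sampling?** In a single round, the part of the reconstruction assigned to a dropped point is lost. A later round can observe this loss and repair it. Early coefficients should therefore favor points whose absence is easy to repair.

**Definition 1 (Schedule and Cost).** A *schedule* is a finite array of rates $\alpha_{t,i}\in[0,1)$, for $1\le t\le T$ and $1\le i\le N$. It may depend on $X$, but not on the target or on any coin. In round $t$, point $i$ is sampled if an independent coin $\theta_{t,i}\sim\mathrm{Bernoulli}(\alpha_{t,i})$ equals one. The *inclusion probability* of point $i$ is $1-\prod_t(1-\alpha_{t,i})$. The *cost* of the schedule is $\sum_{t,i}-\log(1-\alpha_{t,i})$.

A point drawn a Poisson number of times with mean $-\log(1-\alpha)$ is present with probability $\alpha$. The cost is thus the expected number of draws with replacement. It is at least the expected number of distinct sampled points.

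We run the rounds in the order $t=T,\dots,1$, so that $t$ counts the rounds remaining. The problem is

$$\min\ \mathrm E\|r_0\|^2\quad\text{s.t.}\quad r_T=b,\qquad r_{t-1}=r_t-\sum_i\theta_{t,i}z_{t,i}x_i, \tag{2}$$

where $z_t$ is an arbitrary function of the earlier coins $\theta_T,\dots,\theta_{t+1}$. Its output is the vector of mean coefficients at the optimum,

$$\bar z_i(b)=\mathrm E\sum_t\theta_{t,i}z_{t,i}.$$

For $T=1$ and equal rates, (2) is, up to a constant factor, one column of the zero-diagonal problem in [25] with no explicit regularizer. The vector $\bar z$ is then a column of the matrix called $Z'$ there.

**Theorem 1.** *Put $M_0=I$, and define*

$$v_{t,i}=\frac{\alpha_{t,i}}{1-\alpha_{t,i}}\cdot\frac1{x_i^{\mathrm T}M_{t-1}^{-1}x_i},\qquad M_t=M_{t-1}+\sum_iv_{t,i}x_ix_i^{\mathrm T},\qquad w_i=\sum_tv_{t,i}. \tag{3}$$

*The optimal value of (2) is $b^{\mathrm T}M_T^{-1}b$, and*

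$$\bar z_i(b)=w_i\,x_i^{\mathrm T}M_T^{-1}b. \tag{4}$$

*Thus $\bar z(b)$ minimizes $\|b-Xz\|^2+\sum_iz_i^2/w_i$, with $z_i=0$ wherever $w_i=0$.*

**Derivation:** We use dynamic programming, as in linear-quadratic control over erasure channels [12]. Condition on the coins before round $t$, and put $u_i=\alpha_{t,i}z_{t,i}$. Splitting into mean and variance gives

$$\mathrm E\big[r_{t-1}^{\mathrm T}M_{t-1}^{-1}r_{t-1}\big]=(r_t-Xu)^{\mathrm T}M_{t-1}^{-1}(r_t-Xu)+\sum_{i:\,\alpha_{t,i}>0}\frac{u_i^2}{v_{t,i}}. \tag{5}$$

The right side is strictly convex in the coordinates with $\alpha_{t,i}>0$. At its minimum, $u_i=v_{t,i}x_i^{\mathrm T}\xi_t$, where $\xi_t=M_{t-1}^{-1}(r_t-Xu)$. Hence $Xu=(M_t-M_{t-1})\xi_t$, which gives $\xi_t=M_t^{-1}r_t$. The minimum equals

$$\xi_t^{\mathrm T}M_{t-1}\xi_t+\xi_t^{\mathrm T}(M_t-M_{t-1})\xi_t=r_t^{\mathrm T}M_t^{-1}r_t.$$

Applying this in every round shows that $\mathrm E\|r_0\|^2\ge b^{\mathrm T}M_T^{-1}b$. Equality holds exactly when the minimizer is used almost surely in every round.

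For that strategy, the conditional mean of $M_{t-1}^{-1}r_{t-1}$ is $\xi_t=M_t^{-1}r_t$. Therefore $\mathrm E\xi_t=M_T^{-1}b$ for all $t$. Summing $\mathrm Eu_i=v_{t,i}x_i^{\mathrm T}M_T^{-1}b$ over the rounds gives (4). The last assertion is the minimization of (5) again, with $I$ and $w_i$ in place of $M_{t-1}$ and $v_{t,i}$. □

For normalized data and one round at rate $\alpha$, we get $1/w_i=(1-\alpha)/\alpha$. This recovers the result of [25].

## 3 Robustness toward Outliers

We first consider $T$ rounds in which all rates equal $\alpha\in(0,1)$. With $\lambda=(1-\alpha)/\alpha$, recursion (3) becomes

$$M_t=M_{t-1}+\frac1\lambda\sum_i\frac{x_ix_i^{\mathrm T}}{x_i^{\mathrm T}M_{t-1}^{-1}x_i}. \tag{6}$$

Up to scale, the sum is Tyler's iteration for robust scatter estimation [23]. So repeated uniform sampling runs a damped Tyler iteration, and for normalized data LSR is its first step.

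The limits of Tyler's iteration and of rescaled least squares have been studied in detail [15, 26, 27, 28], and we do not revisit them. We record only a bound on the coefficients that holds for every $T$ and every placement of the outliers.

**Theorem 2.** *Suppose $\|x_i\|=1$ for all $i$. Let $L$ be a subspace with orthogonal projection $P_L$. Suppose that $m$ points lie outside $L$ and that $\sum_{x_i\in L}x_ix_i^{\mathrm T}\succeq\kappa P_L$, with $\kappa\ge0$. Under (6), every unit target $b\in L$ satisfies*

$$\sum_i|\bar z_i(b)|\operatorname{dist}(x_i,L)\le\Big(\frac{\lambda+m}{\lambda+\kappa}\Big)^{T/2}. \tag{7}$$

*Proof.* If $M\succ0$ and $M\succeq\gamma P_L$ with $\gamma>0$, then $y^{\mathrm T}M^{-1}y\le1/\gamma$ for every unit $y\in L$. Induction in (6) therefore gives $M_t\succeq(1+\kappa/\lambda)^tP_L$. By (4),

$$\sum_i\frac{\bar z_i^2}{w_i}=b^{\mathrm T}M_T^{-1}(M_T-I)M_T^{-1}b\le b^{\mathrm T}M_T^{-1}b\le(1+\kappa/\lambda)^{-T}.$$

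Put $\delta_i=\operatorname{dist}(x_i,L)$ and $a_t=\sum_{t'\le t}\sum_iv_{t',i}\delta_i^2$. For an outlier $x_i$, let $u=(I-P_L)x_i/\delta_i$. Then $u^{\mathrm T}M_tu\le1+a_t$, so the Cauchy–Schwarz inequality gives

$$\delta_i^2=(u^{\mathrm T}x_i)^2\le(1+a_t)\,x_i^{\mathrm T}M_t^{-1}x_i.$$

Thus $v_{t+1,i}\delta_i^2\le(1+a_t)/\lambda$, and $1+a_{t+1}\le(1+m/\lambda)(1+a_t)$. It follows that $\sum_iw_i\delta_i^2\le(1+m/\lambda)^T$. A second use of Cauchy–Schwarz proves (7). □

This gain does not require a larger sample. Fix the inclusion probability $p$ and set $\alpha=1-(1-p)^{1/T}$. As $T\to\infty$, the right side of (7) tends to $(1-p)^{(\kappa-m)/2}$. This is exponentially small in $N$ whenever $\kappa-m$ grows linearly. In contrast, in the isotropic model of [25], the one-round ratio of outlier to inlier contribution tends to a positive constant.

## 4 Choice of Sampling Rates

We now fix $\lambda$ and let the rates vary. A schedule *reproduces LSR* if $\bar z(b)=z_\lambda(b)$ for all $b\in\mathbb R^D$. A round is *single* if at most one of its rates is nonzero. We write $[N]=\{1,\dots,N\}$ and $c(A)=\sum_{i\in A}c_i$.

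**Theorem 3.** *For $p\in[0,1]^N$, the following are equivalent.*

*(a) Some schedule with inclusion probabilities at most $p_i$ reproduces LSR.*

*(b) For every nonempty $A\subseteq[N]$,*

$$\prod_{i\in A}(1-p_i)\le\det\Omega_A. \tag{8}$$

*(c) Statement (a) holds with a schedule of at most $2N-1$ single rounds and of cost exactly $F_\lambda$.*

*Moreover, every schedule whose optimal value in (2) is at most $b^{\mathrm T}R_\lambda b$ for all $b$ has cost at least $F_\lambda$. In particular, $F_\lambda$ is the least cost of reproducing LSR.*

The right side of (8) is the probability that the DPP with marginal kernel $H_\lambda$ misses $A$. So the condition says that the independent sample must hit every set at least as often as the DPP does.

The construction adapts rate splitting for Gaussian multiple-access channels, due to Rimoldi and Urbanke [20]. The polytope involved is a polymatroid base polytope [8], as for those channels [22]. We prove the vector form that we need.

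**Lemma 1.** *Let $M\succ0$, let $J\subseteq[N]$ be nonempty, and let $a_i\ge0$ for $i\in J$. Put*

$$f(A)=\log\det\Big(M+\sum_{i\in A}a_ix_ix_i^{\mathrm T}\Big)-\log\det M.$$

*Suppose $c(A)\le f(A)$ for all $A\subseteq J$, with equality for $A=J$. Then there is a sequence of at most $2|J|-1$ steps starting from $M$, each adding a nonnegative multiple of one $x_ix_i^{\mathrm T}$, with the following property. For each $i\in J$, the steps that use $i$ add $a_ix_ix_i^{\mathrm T}$ in total and raise $\log\det$ by $c_i$ in total.*

*Proof.* We use induction on $|J|$. One step suffices if $|J|=1$.

Otherwise, fix $j\in J$ and consider a first step adding $ux_jx_j^{\mathrm T}$, where $0\le u\le a_j$. It raises $\log\det$ by $\gamma(u)=\log(1+ux_j^{\mathrm T}M^{-1}x_j)$. In the remaining problem, $M$, $a_j$ and $c_j$ are replaced by $M+ux_jx_j^{\mathrm T}$, $a_j-u$ and $c_j-\gamma(u)$. Call the new set function $f^u$ and the new vector $c^u$.

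If $j\in A$, then $f^u(A)-c^u(A)=f(A)-c(A)$. These constraints, including the equality for $J$, are therefore preserved. For the other sets, consider the continuous function

$$\phi(u)=\min_{\emptyset\ne A\subseteq J\setminus\{j\}}\big(f^u(A)-c(A)\big).$$

We have $\phi(0)\ge0$. Taking $A=J\setminus\{j\}$ gives

$$\phi(a_j)\le f(J)-f(\{j\})-c(J\setminus\{j\})=c_j-f(\{j\})\le0.$$

Choose $u$ with $\phi(u)=0$. Then $c^u$ satisfies all constraints for $f^u$, with equality on some nonempty $A\subseteq J\setminus\{j\}$.

Apply the induction hypothesis to $A$. From the resulting matrix, the set function on $J\setminus A$ is $B\mapsto f^u(A\cup B)-f^u(A)$. It is at least $c^u(B)$, with equality for $B=J\setminus A$. So the induction hypothesis applies to $J\setminus A$ as well. The total number of steps is at most $1+(2|A|-1)+(2|J\setminus A|-1)=2|J|-1$. □

*Proof of Theorem 3.* For $w\in[0,\infty)^N$, write $M(w)=I+\sum_iw_ix_ix_i^{\mathrm T}$. Let

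$$f(A)=\log\det\Big(I+\frac1\lambda\sum_{i\in A}x_ix_i^{\mathrm T}\Big),\qquad h(A)=F_\lambda-f([N]\setminus A).$$

The identity $\det(I+UV)=\det(I+VU)$ and Jacobi's identity for complementary minors give $h(A)=-\log\det\Omega_A$. Thus (8) says that $\sum_{i\in A}-\log(1-p_i)\ge h(A)$.

A schedule reproduces LSR if and only if $w_i=1/\lambda$ for all $i$. Indeed, (4) gives $X\bar z(b)=(I-M_T^{-1})b$, so reproducing LSR forces $M_T^{-1}=R_\lambda$. Then (4) and $x_i\neq0$ force $w_i=1/\lambda$. The converse is immediate from (4).

**(a) implies (b).** Fix $A$. Let $w^-$ be $w$ with its coordinates in $A$ set to zero, and put

$$g(w)=\log\det M(w)-\log\det M(w^-).$$

We follow $g$ along recursion (3), starting from $g(0)=0$. In step $t$, first add $v_{t,i}$ for $i\in A$. Let $X_A$ consist of the columns in $A$, and let $V=\operatorname{Diag}(v_{t,i})_{i\in A}$. By Hadamard's inequality, the increase in $g$ is

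$$\log\det\big(I+V^{1/2}X_A^{\mathrm T}M_{t-1}^{-1}X_AV^{1/2}\big)\le\sum_{i\in A}\log\big(1+v_{t,i}x_i^{\mathrm T}M_{t-1}^{-1}x_i\big)=\sum_{i\in A}-\log(1-\alpha_{t,i}).$$

Next add $v_{t,j}$ for $j\notin A$. This cannot increase $g$, because

$$\frac{\partial g}{\partial w_j}=x_j^{\mathrm T}\big(M(w)^{-1}-M(w^-)^{-1}\big)x_j\le0.$$

Hence the final weights of any schedule satisfy

$$g(w)\le\sum_{i\in A}\sum_t-\log(1-\alpha_{t,i}). \tag{9}$$

If all $w_i=1/\lambda$, the left side is $h(A)$. This proves (8).

**The lower bound on the cost.** For $A=[N]$, inequality (9) says that the cost is at least $\log\det M_T$. If $M_T^{-1}\preceq R_\lambda$, this is at least $F_\lambda$.

**(b) implies (c).** Consider the vectors $c$ such that

$$c_i\le\min\{-\log(1-p_i),F_\lambda\}\ \text{ for all }i,\qquad c(A)\ge h(A)\ \text{ for all }A.$$

They form a compact set. It is nonempty by (8) and $0\le h\le F_\lambda$. Choose $c$ in this set minimizing $c([N])$, and call $A$ *tight* if $c(A)=h(A)$. By minimality, every $i$ lies in a tight set.

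For $i\notin A$, the increment

$$f(A\cup\{i\})-f(A)=\log\big(1+x_i^{\mathrm T}(\lambda I+X_AX_A^{\mathrm T})^{-1}x_i\big)$$

is nonincreasing in $A$. So $f$ is submodular and $h$ is supermodular. For tight sets $A$ and $B$,

$$c(A\cup B)+c(A\cap B)=h(A)+h(B)\le h(A\cup B)+h(A\cap B),$$

which forces $A\cup B$ to be tight. Thus $[N]$ is tight, that is, $c([N])=F_\lambda$. Taking complements gives $c(A)\le f(A)$ for all $A$.

Apply Lemma 1 with $M=I$ and $a_i=1/\lambda$. A step adding $vx_ix_i^{\mathrm T}$ to the current matrix $M'$ is step (3) for a single round with

$$\frac{\alpha}{1-\alpha}=v\,x_i^{\mathrm T}M'^{-1}x_i.$$

Its cost $-\log(1-\alpha)$ equals the increase in $\log\det$. The resulting schedule has weights $1/\lambda$, inclusion probabilities $1-e^{-c_i}\le p_i$, and cost $F_\lambda$.

Finally, (c) implies (a) trivially. □

**Explicit rates:** Two choices attain the cost $F_\lambda$. The first is

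$$p_i=x_i^{\mathrm T}\Big(\lambda I+\sum_{j\le i}x_jx_j^{\mathrm T}\Big)^{-1}x_i. \tag{10}$$

By the Sherman–Morrison formula, these are the rates of the $N$ single rounds that add $x_ix_i^{\mathrm T}/\lambda$ in order. They are online ridge leverage scores, as in [6], used here with no oversampling factor.

The second choice does not depend on the order of the points:

$$p_i=1-\exp\big((\log\Omega)_{ii}\big), \tag{11}$$

where $\log$ is the matrix logarithm. To check (8), use Jensen's inequality $u^{\mathrm T}(\log\Omega)u\le\log(u^{\mathrm T}\Omega u)$ for unit $u$. Summing over an orthonormal eigenbasis of $\Omega_A$, padded with zeros, gives $\sum_{i\in A}(\log\Omega)_{ii}\le\log\det\Omega_A$.

Theorem 3 has three further consequences.

- For normalized data of rank $r$, concavity gives $F_\lambda\le r\log(1+N/(r\lambda))$. The one-round scheme of [25] costs $N\log(1+1/\lambda)$. For fixed $r$ and $\lambda$, repetition reduces the cost from linear to logarithmic in $N$.
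- The least common bound on the inclusion probabilities is exactly $1-\min_{A\ne\emptyset}(\det\Omega_A)^{1/|A|}$.
- Taking $A=\{i\}$ gives $p_i\ge(H_\lambda)_{ii}$. A unit outlier orthogonal to all other points must still be sampled with probability $1/(1+\lambda)$, so repetition saves nothing on it.

## 5 Improving Scalability: Fewer Sampled Points

RANSAC and the Nyström method fit their coefficients after seeing the sample. This can only reduce the error, so Theorem 3 gives bounds for such fits. For $S\subseteq[N]$, let $Q_S$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in S\}^\perp$.

**Theorem 4.** *Let $S$ contain each $i$ independently with probability $p_i$, where $p$ satisfies (8). Then*

$$\mathrm E\,Q_S\preceq(I+XX^{\mathrm T}/\lambda)^{-1}. \tag{12}$$

*More generally, for all $k\ge1$, all $B\in\mathbb R^{D\times k}$ and all positive semidefinite $C\in\mathbb R^{k\times k}$,*

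$$\mathrm E\det\big(C+B^{\mathrm T}Q_SB\big)\le\det\big(C+B^{\mathrm T}R_\lambda B\big). \tag{13}$$

*Conversely, any independent sample satisfying (13) for all $B$ and $C$ has $\sum_i-\log(1-p_i)\ge F_\lambda$. If the columns of $X$ are orthogonal, (12) alone forces this.*

*Proof.* Take the schedule from Theorem 3(c), and couple $S$ so that it contains every point sampled by that schedule. Suppose round $t$ uses the point $x$, with coin $\theta$ and rate $\alpha$. Put $q=x^{\mathrm T}M_{t-1}^{-1}x$. Starting from $B_T=B$, define

$$a=B_t^{\mathrm T}M_{t-1}^{-1}x,\qquad B_{t-1}=B_t-\theta\,xa^{\mathrm T}/q.$$

Direct expansion and the Sherman–Morrison formula give, respectively,

$$B_{t-1}^{\mathrm T}M_{t-1}^{-1}B_{t-1}=B_t^{\mathrm T}M_{t-1}^{-1}B_t-\theta\,aa^{\mathrm T}/q,$$

$$B_t^{\mathrm T}M_t^{-1}B_t=B_t^{\mathrm T}M_{t-1}^{-1}B_t-\alpha\,aa^{\mathrm T}/q.$$

A determinant is affine along a rank-one direction. Also, $\theta$ has mean $\alpha$ and is independent of $B_t$. Hence $\mathrm E\det(C+B_t^{\mathrm T}M_t^{-1}B_t)$ does not depend on $t$, and

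$$\mathrm E\det(C+B_0^{\mathrm T}B_0)=\det(C+B^{\mathrm T}R_\lambda B).$$

The columns of $B-B_0$ lie in the span of the sampled points. Thus $B^{\mathrm T}Q_SB=B_0^{\mathrm T}Q_SB_0\preceq B_0^{\mathrm T}B_0$. This proves (13), and (12) is the case $k=1$, $C=0$.

For the converse, take $B=I$ and $C=0$. Then (13) reads $\prod_i(1-p_i)\le e^{-F_\lambda}$. For orthogonal columns, testing (12) on $x_i$ gives $1-p_i\le(1+\|x_i\|^2/\lambda)^{-1}$. The product over $i$ gives the same bound. □

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $X^{\mathrm T}X$. The matrix $\Delta=X^{\mathrm T}Q_SX$ is the error of the Nyström approximation to $X^{\mathrm T}X$.

**Corollary 1.** *Draw $S$ with the rates (10) or (11), computed at a hyper-parameter $\mu>0$. Then $\mathrm E|S|\le F_\mu$, and the following hold.*

*(i) $\mathrm E\Delta\preceq\mu H_\mu\preceq\mu I$.*

*(ii) Let $k\ge1$, $\varepsilon>0$ and $\tau=\sum_{j>k}\sigma_j>0$. For $\mu=\varepsilon\tau/k$,*

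$$\mathrm E\|Q_SX\|_F^2\le(1+\varepsilon)\tau,\qquad \mathrm E|S|\le\frac k\varepsilon+k\log\Big(1+\frac{\|X\|_F^2}{\varepsilon\tau}\Big).$$

*(iii) Let $\hat H_\lambda$ be the matrix $H_\lambda$ for the compressed data $(I-Q_S)X$. In the nuclear norm,*

$$\mathrm E\exp\|H_\lambda-\hat H_\lambda\|_*\le\exp(\mu d_\mu/\lambda).$$

*Proof.* Part (i) follows from (12) and $X^{\mathrm T}R_\mu X=\mu H_\mu$.

For (ii), the trace of (i) is at most $k\mu+\tau$. In $F_\mu=\sum_j\log(1+\sigma_j/\mu)$, bound the first $k$ terms by concavity and the others by $\sigma_j/\mu$.

For (iii), put $\hat\Omega=I-\hat H_\lambda$ and $\Gamma=\hat\Omega^{1/2}\Delta\hat\Omega^{1/2}/\lambda$. Since $\Omega^{-1}=\hat\Omega^{-1}+\Delta/\lambda$,

$$H_\lambda-\hat H_\lambda=\hat\Omega^{1/2}\big(I-(I+\Gamma)^{-1}\big)\hat\Omega^{1/2}\succeq0.$$

Using $\hat\Omega\preceq I$ and $u/(1+u)\le\log(1+u)$, its trace is at most $\log\det(I+\Gamma)\le\log\det(I+\Delta/\lambda)$. Finally, (13) gives

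$$\mathrm E\det(I+\Delta/\lambda)\le\det(I+\mu H_\mu/\lambda)\le e^{\mu d_\mu/\lambda}.\qquad\square$$

For $\lambda<\sigma_1$, the high-probability bound of [18], taken with $\delta$ of order $\lambda/\sigma_1$, gives $\mathrm E\Delta\preceq O(\lambda)I$ from $O(d_\lambda\log(2+d_\lambda\sigma_1/\lambda))$ points. Our bound is never worse in order. Indeed, $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ gives

$$F_\lambda\le d_\lambda\big(1+\log(1+\sigma_1/\lambda)\big).$$

For polynomially decaying spectra the logarithm disappears, as we show next.

**Infinitely many points:** Let $\rho$ be a probability measure. Let $\omega\mapsto x_\omega$ be a measurable map into a real separable Hilbert space, with $0<\int\|x_\omega\|^2d\rho<\infty$. Let $\Sigma=\int x_\omega\otimes x_\omega\,d\rho$, and now let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues. The analogue of (11) is the intensity

$$\ell(\omega)=\int_0^1\langle x_\omega,(\lambda I+u\Sigma)^{-1}x_\omega\rangle\,du,\qquad F_\lambda:=\int\ell\,d\rho=\sum_k\log(1+\sigma_k/\lambda).$$

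For $g\in L^2(\rho)$ and nodes $\omega_1,\dots,\omega_s$, put

$$e(g)^2=\min_{a\in\mathbb R^s}\Big\|\int g(\omega)x_\omega\,d\rho-\sum_ja_jx_{\omega_j}\Big\|^2.$$

When $x_\omega$ is the feature map of a kernel, $e(g)$ is the worst-case error of the optimally weighted quadrature rule for $g\,d\rho$, over the unit ball of the kernel's Hilbert space [2].

**Theorem 5.** *Draw $s\ge F_\lambda$ nodes i.i.d. from $\ell\,d\rho/F_\lambda$. For every fixed $g$ with $\|g\|_{L^2(\rho)}\le1$,*

$$\mathrm E\,e(g)^2\le2\lambda.$$

*If $\sigma_k\le Ck^{-\beta}$ for all $k$, with $\beta>1$, then for each $s\ge1$ a choice of $\lambda$ independent of $g$ gives*

$$\sup_{\|g\|\le1}\mathrm E\,e(g)^2\le2C\Big(\frac{\pi}{s\sin(\pi/\beta)}\Big)^{\beta}. \tag{14}$$

*For any random choice of $s$ nodes whose law does not depend on $g$, the left side of (14) is at least $\sigma_{2s}/2$. So the order $s^{-\beta}$ is optimal when $\sigma_k\asymp k^{-\beta}$.*

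*Proof.* We run the strategy of Section 2 with Poisson samples. Fix $T$, and put

$$M_t=I+\frac{t}{T\lambda}\Sigma,\qquad q_t(\omega)=\langle x_\omega,M_{t-1}^{-1}x_\omega\rangle.$$

Let $\Pi_1,\dots,\Pi_T$ be independent Poisson processes with finite intensities $q_t\,d\rho/(T\lambda)$. Starting from $r_T=b=\int g(\omega)x_\omega\,d\rho$, define

$$\xi_t=M_t^{-1}r_t,\qquad r_{t-1}=r_t-\sum_{\omega\in\Pi_t}\frac{\langle x_\omega,\xi_t\rangle}{q_t(\omega)}x_\omega.$$

Condition on $r_t$. By Campbell's formulas, the sum has mean $(M_t-M_{t-1})\xi_t$. Its variance in the inner product defined by $M_{t-1}^{-1}$ is

$$\frac1{T\lambda}\int\langle x_\omega,\xi_t\rangle^2d\rho=\langle\xi_t,(M_t-M_{t-1})\xi_t\rangle.$$

So $r_{t-1}$ has conditional mean $M_{t-1}\xi_t$, and $\langle r_{t-1},M_{t-1}^{-1}r_{t-1}\rangle$ has conditional mean $\langle r_t,M_t^{-1}r_t\rangle$. Therefore

$$\mathrm E\|r_0\|^2=\lambda\langle b,(\Sigma+\lambda I)^{-1}b\rangle\le\lambda.$$

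The last inequality holds because the operator $U:g\mapsto b$ satisfies $UU^*=\Sigma$.

The union of the $\Pi_t$ is a Poisson process with intensity $\ell_T\,d\rho$, where $\ell_T=\sum_tq_t/(T\lambda)$. Its nodes satisfy $e(g)\le\|r_0\|$. The function $\ell_T$ is a left Riemann sum for the nonincreasing integrand that defines $\ell$, so

$$0\le\ell_T(\omega)-\ell(\omega)\le\|x_\omega\|^2/(T\lambda).$$

The union can thus be coupled to equal a Poisson process of intensity $\ell\,d\rho$, except with probability at most $\operatorname{tr}\Sigma/(T\lambda)$. Since $e(g)\le\|b\|$, letting $T\to\infty$ gives $\mathrm E\,e(g)^2\le\lambda$ for that process.

That process consists of $\mathrm{Poisson}(F_\lambda)$ many i.i.d. nodes. A Poisson variable with positive integer mean $s$ is at most $s$ with probability at least $1/2$ [21]. Since $F_\lambda\le s$, our number of nodes is also at most $s$ with probability at least $1/2$. The expected error is nonincreasing in the number of nodes, so with exactly $s$ nodes it is at most $2\lambda$.

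If $\sigma_k\le Ck^{-\beta}$, then

$$F_\lambda\le\int_0^\infty\log\Big(1+\frac{C}{\lambda u^\beta}\Big)du=\Big(\frac C\lambda\Big)^{1/\beta}\frac{\pi}{\sin(\pi/\beta)}.$$

Choosing $\lambda$ so that the right side equals $s$ proves (14).

For the lower bound, assume $\sigma_{2s}>0$. Let $\psi_k$ be orthonormal eigenvectors of $\Sigma$. For $k\le2s$, the function $g_k=U^*\psi_k/\sqrt{\sigma_k}$ has norm one, and $Ug_k=\sqrt{\sigma_k}\psi_k$. Let $Q$ project onto the orthogonal complement of any $s$ feature vectors. Then

$$\sum_{k\le2s}e(g_k)^2\ge\sigma_{2s}\sum_{k\le2s}\langle\psi_k,Q\psi_k\rangle\ge s\,\sigma_{2s}.$$

Taking expectations shows that some $g_k$ has $\mathrm E\,e(g_k)^2\ge\sigma_{2s}/2$. □

Bach's bound for i.i.d. nodes [2] has order $(\log s/s)^\beta$, and it holds for all $g$ simultaneously with high probability. For the mean squared error in (14), volume sampling [3] achieves order $s^{-\beta}$ with dependent nodes. Theorem 5 achieves this order with independent nodes, with no smoothness or incoherence assumption on the kernel. If a transitive group preserves both $\rho$ and the kernel, then $\ell$ is constant, and the nodes are simply drawn from $\rho$.

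## 6 Conclusion

We determined which sampling rates reproduce LSR when the rates are fixed in advance and each round's coefficients are chosen before its coins. They are the rates that hit every set of points at least as often as the associated DPP, and the least cost is $\log\det(I+X^{\mathrm T}X/\lambda)$. Equal rates in all rounds lead instead to a damped Tyler iteration. The construction also gives expectation bounds for independently sampled landmarks and quadrature nodes with no logarithmic oversampling factor.

The gains concern the number of sampled points. Computing the rates (10) exactly takes $O(ND^2)$ operations, although any overestimates in $[0,1]$ also satisfy (8). We have not analyzed the spectral clustering step, nor determined the least cost of (12) alone for non-orthogonal data.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NeurIPS*, 2015.

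[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

[3] A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *ICML*, 2020.

[4] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

[5] Y. Chen, C.-G. Li, and C. You. Stochastic sparse subspace clustering. In *CVPR*, 2020.

[6] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[7] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

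[9] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35, 2013.

[10] E. N. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. In *NeurIPS*, 2023.

[11] M. A. Fischler and R. C. Bolles. Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography. *Communications of the ACM*, 24, 1981.

[12] E. Garone, B. Sinopoli, A. Goldsmith, and A. Casavola. LQG control for MIMO systems over multiple erasure channels with perfect acknowledgment. *IEEE Transactions on Automatic Control*, 57, 2012.

[13] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49, 2019. (An earlier use of successive samples to correct a residual, for a different error criterion.)

[14] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

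[15] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

[16] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan. Robust and efficient subspace segmentation via least squares regression. In *ECCV*, 2012.

[17] Y. Ma, H. Derksen, W. Hong, and J. Wright. Segmentation of multivariate mixed data via lossy data coding and compression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29, 2007.

[18] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NeurIPS*, 2017.

[19] P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. In *NeurIPS*, 2023.

[20] B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Transactions on Information Theory*, 42, 1996.

[21] H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 26, 1955.

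[22] D. N. C. Tse and S. V. Hanly. Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities. *IEEE Transactions on Information Theory*, 44, 1998.

[23] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

[24] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. In *NeurIPS*, 2013.

[25] M. Yamaguchi, G. Irie, T. Kawanishi, and K. Kashino. Delving deep into least square regression model for subspace clustering. In *BMVC*, 2019.

[26] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.

[27] Critical convergence and transition laws for Tyler and Sinkhorn iterations. arXiv:2612.50700.

[28] Scale-invariant solutions of overdetermined linear systems. arXiv:2612.48639.
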